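\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bxi}{\bm{\xi}}
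\newcommand{\tg}{\tilde\gamma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Momentum is Algorithmically Stable up to an Exact Threshold Set by Individual and Average Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with momentum (SGDM) was recently shown by Lei, Wang and Yuan to be on-average model stable on convex $\alpha$-smooth losses. Their theorem needs an effective step size $\tg\lesssim(1-\beta)/\alpha$, where $\beta$ is the momentum parameter, while SGD only needs $\tg\lesssim1/\alpha$. We show that the factor $1-\beta$ is paid only on the smoothness $\lambda$ of the empirical risk, which can be smaller than $\alpha$ by a factor of the dimension. For every time-invariant momentum method with nonnegative weights and finite mean delay, we identify a number $\Gamma(\alpha,\lambda)$ that decides stability exactly, and we compute it in closed form for SGDM. If $\Gamma\le1$, the method obeys the stability bound of SGD with the same effective step size, and this bound is tight up to a universal constant. If $\Gamma>1$, there are problems with i.i.d.\ data on which the bound fails by a factor of the order of the sample size $n$. As an application, we obtain optimal excess population risk within $n$ iterations for a wide range of $\beta$, where order $n/(1-\beta)$ iterations were required before.
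\end{abstract}

\noindent\textbf{Keywords:} Algorithmic stability, momentum, average smoothness, spectral factorization, excess population risk.

\section{Introduction}
Stochastic gradient descent (SGD) is usually run with the momentum of Polyak \citep{polyak} or of Nesterov \citep{nesterov83}, and with a momentum parameter $\beta$ close to one. A standard way to show that such a method generalizes is to prove that its output changes little when one training example is replaced \citep{bousquet}. For SGD on convex $\alpha$-smooth losses this holds for all step sizes up to $2/\alpha$ \citep{hardt,leiying}.

Lei, Wang and Yuan \citep{lwy} extended this theory to a generalized SGD with momentum (SGDM) that contains both classical schemes. For Polyak's momentum with step size $\eta$, they require $\eta\lesssim(1-\beta)^2/\alpha$. The effective step size $\tg=\eta/(1-\beta)$ must thus be smaller than that of SGD by a factor $1-\beta$, and their optimal risk bounds take order $n/(1-\beta)$ iterations on $n$ examples. The restriction arises because each gradient in the momentum buffer is charged the full curvature $\alpha$. But the buffer mixes gradients of independently drawn examples. One may therefore hope that the cost of momentum is governed by the smoothness $\lambda$ of the \emph{average} loss. For a linear model with isotropic features in dimension $d$, $\lambda$ is of order $\alpha/d$.

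We prove that this is so, and we find the exact boundary of the stable region. Our contributions are as follows.
\begin{itemize}
\item[1).] We attach a number $\Gamma(\alpha,\lambda)$ to every method that moves along a fixed nonnegative combination of past stochastic gradients. When $\Gamma\le1$, the method is as stable as SGD with step size $\tg$, up to a universal constant (Theorem~\ref{thm:upper}). For Polyak's momentum, the admissible range grows to
\[
\eta\lesssim\min\Big\{\frac{1-\beta}{\alpha},\frac{(1-\beta)^2}{\lambda}\Big\}.
\]
The case $\lambda=\alpha$ needs no new assumption and implies the stability theorem of \citep{lwy}. It also lowers the factor $(1-\beta)^{-3}$ there to $(1-\beta)^{-2}$, which is optimal (Proposition~\ref{prop:tight}).
\item[2).] We show that $\Gamma\le1$ is necessary, for every such method and every pair $\lambda\le\alpha$ (Theorem~\ref{thm:lower}). The lower bound concerns on-average stability under i.i.d.\ sampling. After $n$ steps, the ratio of squared stability to accumulated training loss is $O(1/n)$ if $\Gamma\le1$, and can be $\Omega(1)$ as soon as $\Gamma>1$.
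\item[3).] We derive optimal excess population risk (EPR) bounds with fewer iterations (Corollary~\ref{cor:epr}). When the optimal risk is of constant order, the count falls from $n/(1-\beta)$ to order $n+(1+\sqrt n\,\lambda/\alpha)/(1-\beta)$.
\end{itemize}
Section~\ref{sec:rw} surveys earlier work and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the stability and optimization results, and Section~\ref{sec:epr} turns them into risk bounds. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:rw}
\subsection{Optimization Analysis}
Convergence of momentum methods on smooth convex problems is studied in \citep{ghadimi,sebbouh,wangyurtsever}, among many others. Our optimization bound adapts the telescoping of function values used in \citep{ghadimi,sebbouh}. Frequency-domain tools such as the circle criterion were applied to first-order methods in \citep{lessard,gannot}. Proving necessity of such criteria by a separation argument is a classical idea in robust control \citep{megretski}.

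On quadratic models, the mean-square stability of SGDM is known to involve separate noise and curvature terms \citep{andreyev,everett}, and methods with more general memory are treated in \citep{yarotsky}. In the quadratic setting, momentum relaxes the curvature constraint on $\tg$. For algorithmic stability on general convex losses we find that it tightens it. Step size conditions in which delay and noise enter additively also appear in the convergence analysis of delayed SGD \citep{stich}.

\subsection{Stability and Generalization Analysis}
The stability analysis of SGD began with \citep{hardt}. On-average model stability was introduced in \citep{leiying}, where it is bounded by training losses without a Lipschitz assumption. For momentum, \citep{chen} treats quadratic losses, and \citep{ramezani} treats strongly convex losses with small $\beta$ as well as momentum that is switched off early. Nesterov's deterministic method with $\beta_t\to1$ can have exponentially growing uniform stability \citep{attia}. Control-theoretic certificates of algorithmic stability are developed in \citep{lidaescu,fabiani} and applied there to strongly convex losses. The closest work is \citep{lwy}, which we discuss in Section~\ref{sec:discussion}.

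Our lower bound borrows three devices. These are the accumulation of orthogonal increments \citep{bassily}, the storage of sampled examples in the iterate \citep{livni}, and smooth convex interpolation \citep{taylor}.

\section{Problem Setup}\label{sec:setup}
\subsection{Optimization and Generalization}
Let $S=(z_1,\dots,z_n)$ consist of i.i.d.\ examples from a distribution on $\mathcal Z$, and let $\ell(\bw;z)$ be the loss of a model $\bw\in\mathbb R^d$. The empirical and population risks are
\[
L_S(\bw)=\frac1n\sum_{i=1}^n\ell(\bw;z_i),\qquad L(\bw)=\E_z[\ell(\bw;z)].
\]
A function is $\alpha$-smooth if its gradient is $\alpha$-Lipschitz in the Euclidean norm. \emph{Throughout, every $\ell(\cdot;z)$ is nonnegative, convex and $\alpha$-smooth.} For $0<\lambda\le\alpha$, define the event
\[
\Ec_\lambda:=\{L_S\text{ is $\lambda$-smooth}\}.
\]
The event $\Ec_\alpha$ always occurs. The symbol $\lesssim$ hides universal constants.

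\subsection{Algorithmic Stability}
Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. An algorithm $\mathsf A$ is \emph{on-average $\epsilon$-model stable} \citep{leiying} if $\frac1n\sum_i\E\|\mathsf A(S)-\mathsf A(S^{(i)})\|^2\le\epsilon^2$, where both runs use the same internal randomness.

\begin{lemma}[\citep{leiying}]\label{lem:gen}
If $\mathsf A$ is on-average $\epsilon$-model stable, then for every $s>0$,
\[
\E[L(\mathsf A(S))]\le(1+s)\E[L_S(\mathsf A(S))]+\frac{\alpha(1+s)}{2s}\epsilon^2 .
\]
\end{lemma}

\begin{lemma}[\citep{nesterovbook,srebro}]\label{lem:basic}
A differentiable convex function $f$ is $\alpha$-smooth if and only if $\frac\alpha2\|\cdot\|^2-f$ is convex. In that case it is co-coercive:
\[
\|\nabla f(\bw)-\nabla f(\bw')\|^2\le\alpha\ip{\bw-\bw'}{\nabla f(\bw)-\nabla f(\bw')}.
\]
If also $f\ge0$, then it is self-bounding: $\|\nabla f(\bw)\|^2\le2\alpha f(\bw)$.
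\end{lemma}

\subsection{Stochastic Gradient Descent with Momentum}
A \emph{momentum kernel} is a sequence $p=(p_j)_{j\ge0}$ of nonnegative numbers with $p_0>0$ and $\sum_jjp_j<\infty$. Starting from a fixed $\bw_1$, the associated method is
\begin{equation}\label{eq:method}
\bw_{t+1}=\bw_t-\sum_{j=0}^{t-1}p_j\bg_{t-j},\qquad \bg_t=\nabla\ell(\bw_t;z_{i_t}),
\end{equation}
where the indices $i_t$ are independent and uniform on $[n]=\{1,\dots,n\}$. We write $\E_I$ for expectation over the indices only. The tail sums, the \emph{effective step size} and the \emph{mean delay} of the kernel are
\[
r_j:=\sum_{l\ge j}p_l,\qquad \tg:=r_0,\qquad \tau:=\frac1{\tg}\sum_{j\ge1}jp_j=\frac1{\tg}\sum_{j\ge1}r_j .
\]
The generalized SGDM of \citep{lwy} has parameters $\beta\in[0,1)$, $\gamma\ge0$, $\eta>0$, and reads
\begin{equation}\label{eq:sgdm}
\bfm_0=\mathbf 0,\qquad\bfm_t=\beta\bfm_{t-1}+\bg_t,\qquad\bw_{t+1}=\bw_t-\gamma\bg_t-\eta\bfm_t .
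\end{equation}
Its kernel is $p_0=\gamma+\eta$ and $p_j=\eta\beta^j$ for $j\ge1$. Hence
\[
\tg=\gamma+\frac\eta{1-\beta},\qquad r_j=\frac{\eta\beta^j}{1-\beta}\ \ (j\ge1),\qquad\tau=\frac{r_1}{(1-\beta)\tg}\le\frac\beta{1-\beta}.
\]
Polyak's momentum is the case $\gamma=0$, and Nesterov's is the case $\eta=\beta\gamma$. Eq.~\eqref{eq:method} also covers methods with several buffers, such as aggregated momentum \citep{lucas}, and moving averages of gradients.

Let $\bw_t^{(i)}$ and $\bg_t^{(i)}$ be the iterates and gradients on $S^{(i)}$. We study
\[
\epsilon_t^2(\lambda):=\E\big[\mathbb I_{\Ec_\lambda}\|\bw_{t+1}-\bw_{t+1}^{(i)}\|^2\big],
\]
which by symmetry does not depend on $i$. In particular, $\epsilon_t(\alpha)$ is the usual on-average model stability.

\section{Generalization and Optimization Analysis}\label{sec:main}
The results of Sections~\ref{sec:stab} and \ref{sec:opt} are proved in Sections~\ref{sec:proof-stab}--\ref{sec:proof-opt}.

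\subsection{Stability Bounds}\label{sec:stab}
Write $\Mc[f]=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)\,d\theta$, and set
\[
R(\theta):=\frac{r_0}2+\sum_{j\ge1}r_j\cos(j\theta),\qquad\text{so that}\qquad|R(\theta)|\le R(0)=\tg\Big(\frac12+\tau\Big).
\]
\begin{definition}[Stability index]
For $A>R(0)$, let $B(A):=\exp\Mc[\log(A-R)]$ be the geometric mean of $A-R$. The stability index of the kernel is
\[
\Gamma(\alpha,\lambda):=\inf_{A>R(0)}\big\{\alpha\,(A-B(A))+\lambda\,B(A)\big\}.
\]
\end{definition}
The geometric mean enters for the same reason as in the Kolmogorov--Szeg\H{o} formula for prediction error \citep{grenander}: the sampling noise of the next gradient cannot be predicted from the past. The first lemma makes the index explicit.

\begin{lemma}\label{lem:index}
Let $0<\lambda\le\alpha$.
\begin{itemize}
\item[(a)] For every kernel, $\frac12\tg(\alpha+2\lambda\tau)\le\Gamma(\alpha,\lambda)\le\tg(\alpha+2\lambda\tau)$.
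\item[(b)] For the generalized SGDM,
\[
\Gamma(\alpha,\lambda)=\tg\Big(\frac\alpha2+\tau\lambda_\beta\Big),\qquad\lambda_\beta:=\frac{\beta\lambda+\sqrt{\beta^2\lambda^2+(1-\beta^2)\alpha\lambda}}{1+\beta}.
\]
\item[(c)] Put $C_p:=1+r_1/\tg\le1+\beta$ for the generalized SGDM, and $C_p:=11$ for any other kernel. Then $\tg\le2(A-B(A))\le C_p\tg$ for all $A>R(0)$.
\end{itemize}
\end{lemma}

\begin{theorem}[Stability up to the threshold]\label{thm:upper}
Suppose that $\Gamma(\alpha,\lambda)\le1$. For any fixed $S$ and $S^{(i)}$ such that $L_S$ is $\lambda$-smooth, and any $t\ge1$,
\begin{equation}\label{eq:pair}
\E_I\|\bw_{t+1}-\bw_{t+1}^{(i)}\|^2\le\frac{C_p\tg^2}{n}\Big(1+\sqrt{\frac tn}\Big)^2\sum_{k=1}^t\E_I\|\nabla\ell(\bw_k;z_i)-\nabla\ell(\bw_k^{(i)};z_i')\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
\epsilon_t^2(\lambda)\le\frac{8C_p\alpha\tg^2}{n}\Big(1+\sqrt{\frac tn}\Big)^2\sum_{k=1}^t\E[L_S(\bw_k)].
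\end{equation}
\end{theorem}

Up to a universal constant, Eq.~\eqref{eq:upper} is the bound of \citep{leiying} for SGD with step size $\tg$. No kernel does better once $t$ exceeds a few mean delays. Note that $\Gamma\le1$ implies $\alpha\tg\le2$.

\begin{proposition}[Tightness of the bound]\label{prop:tight}
Suppose that $\alpha\tg\le2$, $\lambda\ge\alpha/n$ and $4\tau\le t\le n/(\alpha\tg)$. Then there is a problem on which
\[
\epsilon_t^2(\lambda)\ge\frac{\alpha\tg^2}{240\,n}\Big(1+\frac tn\Big)\sum_{k=1}^t\E[L_S(\bw_k)]>0.
\]
\end{proposition}

The next theorem shows that the step size condition cannot be weakened at all.

\begin{theorem}[Instability beyond the threshold]\label{thm:lower}
Suppose that $\Gamma(\alpha,\lambda)>1$. There are positive constants $c,C,n_0$, depending only on $(p,\alpha,\lambda)$, with the following property. For all $n\ge n_0$ and $\delta\in(0,1/2]$, there is a finite-dimensional problem with nonnegative, convex, $\alpha$-smooth and $C$-Lipschitz losses such that $\Pr(\Ec_\lambda)\ge1-\delta$ and
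\[
\sum_{k=1}^t\E[L_S(\bw_k)]\le Ct,\qquad\epsilon_t^2(\lambda)\ge\frac{c\,t^2}{n}\qquad\text{for all }t\in[n].
\]
\end{theorem}

On this problem the right-hand side of Eq.~\eqref{eq:upper} is $O(t/n)$. Thus a bound of the form \eqref{eq:upper} holds for all problems \emph{if and only if} $\Gamma(\alpha,\lambda)\le1$, even if its constant may depend arbitrarily on $(p,\alpha,\lambda)$. We now specialize to the two classical schemes.

\begin{corollary}[Polyak's and Nesterov's momentum]\label{cor:classical}
Eq.~\eqref{eq:upper} holds for all problems, all $n$ and all $t$ if and only if
\begin{align*}
\eta&\le\frac{2(1-\beta)^2}{(1-\beta)\alpha+2\beta\lambda_\beta}&&\text{for Polyak's momentum, where }\tg=\frac{\eta}{1-\beta};\\
\gamma&\le\frac{2(1-\beta)^2}{(1-\beta)\alpha+2\beta^2\lambda_\beta}&&\text{for Nesterov's momentum, where }\tg=\frac{\gamma}{1-\beta}.
\end{align*}
\end{corollary}
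\begin{proof}
The mean delays are $\beta/(1-\beta)$ and $\beta^2/(1-\beta)$. By Lemma~\ref{lem:index}(b), each condition says that $\Gamma\le1$. Apply Theorems~\ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\begin{remark}[Linear models]\label{rem:linear}
Let $\ell(\bw;(\bx,y))=\varphi(\ip\bw\bx,y)$, where $\varphi(\cdot,y)$ is nonnegative, convex and $1$-smooth, and $\|\bx\|^2\le\alpha$. Then $\Ec_\lambda$ occurs whenever $\|\frac1n\sum_i\bx_i\bx_i^\top\|\le\lambda$, which can be checked on the data. For $\lambda\ge2e\|\E[\bx\bx^\top]\|$, the matrix Chernoff inequality \citep{tropp} says that this fails with probability at most $d\,2^{-\lambda n/\alpha}$. With isotropic features and $n\ge d\log_2(dn^2)$, we may therefore take $\lambda=\min\{1,2e/d\}\alpha$ and have $\Pr(\Ec_\lambda^c)\le n^{-2}$. Every $\beta\le1-1/d$ then allows effective step sizes of order $1/\alpha$, as for SGD. The contribution of $\Ec_\lambda^c$ is bounded in Eq.~\eqref{eq:bad} below.
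\end{remark}

\subsubsection{Discussions with Existing Work}\label{sec:discussion}
Theorem~4.2 of \citep{lwy} assumes $\frac{(1+\beta)(3-\beta)}{(1-\beta)^2}\eta+\frac{\beta^2+3}{2(1-\beta)^2}\gamma\le\frac1\alpha$. It bounds $\epsilon_t^2(\alpha)$ by $\frac{8e\alpha}{n}(K_1+K_2\frac tn)\sum_{k\le t}\E[L_S(\bw_k)]$, where
\[
K_1=\frac{2(1+\beta)^2\eta^2+\beta(\beta^2+3)\gamma\eta}{(1-\beta)^3}+2\gamma^2,\qquad K_2=\frac{(\gamma+\eta)\tg}{1-\beta}.
\]
This follows from the case $\lambda=\alpha$ of Theorem~\ref{thm:upper}. Indeed, the assumption gives $\Gamma(\alpha,\alpha)\le1/3$. Moreover $K_1\ge C_p^2\tg^2$ and $K_2\ge\tg^2$, while Cauchy--Schwarz and $1\le C_p\le2$ give
\[
C_p(1+\sqrt{t/n})^2\le(C_p+1/C_p)(C_p^2+t/n)\le e\,(C_p^2+t/n).
\]
For the two classical schemes and $t\le n$, our bound is smaller by a factor of order $1-\beta$.

At $\lambda=\alpha$, our condition reads $\alpha R(0)\le1$. This is the circle criterion, which makes no use of the randomness of the indices. The larger gain comes from $\lambda<\alpha$, and it is unbounded as $\beta\to1$ and $\lambda/\alpha\to0$. For instance, take Polyak's momentum with $\beta=0.99$. The largest admissible $\alpha\eta$ is about $2.5\cdot10^{-5}$ in \citep{lwy} and $1.0\cdot10^{-4}$ under the circle criterion. Corollary~\ref{cor:classical} with $\lambda=\alpha/100$ gives about $5.4\cdot10^{-3}$.

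The instability result of \citep{attia} concerns a deterministic method on a worst-case pair of datasets. Such an example does not rule out Eq.~\eqref{eq:upper}, which averages over the data and is normalized by the training loss. For Theorem~\ref{thm:lower}, the two runs must keep separating for order $n$ steps on typical data while the average training loss stays bounded.

\subsection{Optimization Analysis}\label{sec:opt}
The optimization bound of \citep{lwy} also requires $\tg\lesssim(1-\beta)/\alpha$. To use the larger stable region we need a bound without this restriction. For the generalized SGDM, put
\[
\by_k:=\bw_1-\tg\sum_{l<k}\bg_l,\qquad\bv_k:=\bw_k+(\gamma+\eta)\bfm_{k-1}.
\]
The first of these is the auxiliary sequence used in \citep{lwy}.

\begin{theorem}[Optimization bounds for generalized SGDM]\label{thm:opt}
For every $S$, every $\bw$ and every $t\ge1$,
\begin{multline}\label{eq:opt}
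\E_I\Big[\frac{\|\by_{t+1}-\bw\|^2}{2\tg}+(1-\alpha\tg)\sum_{k=1}^tL_S(\bw_k)+\tau L_S(\bv_{t+1})\Big]\\
\le\frac{\|\bw_1-\bw\|^2}{2\tg}+tL_S(\bw)+\tau L_S(\bw_1).
\end{multline}
If $\alpha\tg\le1$ and $\ell(\bw_1;z)\le\ell_0$ for all $z$, then also
\begin{equation}\label{eq:bad}
\epsilon_t^2(\alpha)\le\epsilon_t^2(\lambda)+8\tg(t+\tau)\ell_0\Pr(\Ec_\lambda^c).
\end{equation}
\end{theorem}

\section{Excess Population Risk of the Generalized SGDM}\label{sec:epr}
Let $\bw^*$ minimize $L$, and write $L^*=L(\bw^*)$, $D=\|\bw_1-\bw^*\|$ and $\bar\bw_t=\frac1t\sum_{k\le t}\bw_k$. In this section we assume that $L$ is $\lambda$-smooth and that $\Pr(\Ec_\lambda^c)\le\delta$. If $\delta>0$, we also assume $\ell(\bw_1;z)\le\ell_0$ for all $z$. The choice $\lambda=\alpha$, $\delta=0$ is always available, and the terms containing $\delta$ are then absent.

\begin{theorem}[Excess population risk]\label{thm:epr}
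Run the generalized SGDM with $\Gamma(\alpha,\lambda)\le1$. If $t\ge\max\{n,\tau\}$ and $\alpha\tg t\le n/2$, then
\[
\E[L(\bar\bw_t)]-L^*\lesssim\frac{D^2}{\tg t}+\frac{\alpha\tg t}{n}L^*+n\delta\ell_0 .
\]
\end{theorem}

The delay $\tau$ does not change when $\gamma$ and $\eta$ are scaled together, so we can tune $\tg$ with $\tau$ fixed.

\begin{corollary}[Optimal rates]\label{cor:epr}
Let $D>0$ and $s=\min\{1/2,\sqrt{\alpha D^2/(nL^*)}\}$. Take any
\[
t\ge\max\{n,\ \tau,\ 4sn\tau\lambda/\alpha\}\qquad\text{and}\qquad\tg=\frac{sn}{\alpha t}.
\]
Then
\[
\E[L(\bar\bw_t)]-L^*\lesssim\sqrt{\frac{\alpha D^2L^*}{n}}+\frac{\alpha D^2}{n}+n\delta\ell_0 .
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:index}(a) gives $\Gamma\le\alpha\tg+2\lambda\tau\tg\le1$. The first two terms in Theorem~\ref{thm:epr} equal $\alpha D^2/(sn)$ and $sL^*$.
\end{proof}

\begin{remark}
The same rates are obtained in \citep{lwy} for $t\gtrsim n/(1-\beta)$. Suppose that $\alpha D^2$ and $L^*$ are of constant order. With no additional assumption, Corollary~\ref{cor:epr} needs only order $n+\sqrt n/(1-\beta)$ iterations. For the isotropic linear models of Remark~\ref{rem:linear} with bounded initial loss, order $n$ iterations suffice for all $\beta\le1-1/d$ and all values of $L^*$.
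\end{remark}

\section{Technical Proofs in Sections \ref{sec:main} and \ref{sec:epr}}\label{sec:proofs}
\subsection{Proofs of Stability Bounds}\label{sec:proof-stab}
For a square-summable sequence $\bd=(\bd_k)$ of vectors or scalars, let $\hat\bd(\theta)=\sum_k\bd_ke^{\ii k\theta}$ and
\[
\Rc(\bd):=\frac12\sum_{k,l}r_{|k-l|}\ip{\bd_k}{\bd_l}=\Mc\big[R\,\|\hat\bd\|^2\big]\le R(0)\sum_k\|\bd_k\|^2 .
\]
We start with two facts that only involve the kernel.

\begin{lemma}\label{lem:energy}
Let $\Delta_{k+1}=\Delta_k-\sum_{j<k}p_j\bd_{k-j}$ for $k\ge1$, where $\Delta_1$ and $\bd_1,\bd_2,\dots$ are arbitrary. Put $Y_k=\Delta_1-\tg\sum_{1\le l<k}\bd_l$ for every integer $k$. Then
\begin{gather}
\Delta_k=Y_k+\sum_{l<k}r_{k-l}\bd_l=\sum_{j\ge0}\frac{p_j}{\tg}Y_{k-j},\label{eq:convex}\\
\frac{\|Y_{t+1}\|^2-\|Y_1\|^2}{2\tg}+\sum_{k=1}^t\ip{\Delta_k}{\bd_k}=\Rc(\bd_1,\dots,\bd_t).\label{eq:energy}
\end{gather}
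\end{lemma}
\begin{proof}
All three expressions in Eq.~\eqref{eq:convex} equal $\Delta_1-\sum_{l<k}(r_0-r_{k-l})\bd_l$. Next,
\[
\frac{\|Y_{k+1}\|^2-\|Y_k\|^2}{2\tg}=\frac{r_0}2\|\bd_k\|^2-\ip{Y_k}{\bd_k}=\frac{r_0}2\|\bd_k\|^2+\sum_{l<k}r_{k-l}\ip{\bd_l}{\bd_k}-\ip{\Delta_k}{\bd_k}.
\]
Summing over $k$ gives Eq.~\eqref{eq:energy}.
\end{proof}

\begin{lemma}[Spectral factorization]\label{lem:factor}
For $A>R(0)$ there is $\psi(\theta)=\sum_{j\ge0}\psi_je^{\ii j\theta}$, with real and absolutely summable coefficients, such that
\[
|\psi|^2=A-R,\qquad\psi_0^2=B(A),\qquad\sum_{j\ge0}\psi_j^2=A-\tg/2 .
\]
The function $1/\psi$ has an expansion of the same type, with constant term $1/\psi_0$.
\end{lemma}
\begin{proof}
The Fourier coefficients of $R/A$ have $\ell^1$ norm $R(0)/A<1$. Hence $\log(A-R)=\log A-\sum_{m\ge1}(R/A)^m/m$ has real, even and absolutely summable Fourier coefficients $c_j$. Take $\psi=\exp(c_0/2+\sum_{j\ge1}c_je^{\ii j\theta})$. The last identity is Parseval's formula.
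\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Write $B=B(A)$ and $\varphi=R/A$. Lemma~\ref{lem:factor} gives $A-B\ge\tg/2$. Since
\[
\alpha(A-B)+\lambda B=(\alpha-\lambda)(A-B)+\lambda A
\]
and $A>\tg(1/2+\tau)$, the lower bounds in (a) and (c) follow. For the upper bounds we use
\begin{equation}\label{eq:logbound}
A-B\le A\,\Mc[-\log(1-\varphi)],\qquad\Mc[\varphi]=\frac{\tg}{2A},\qquad\Mc[\varphi^2]\le\frac{\tg}{2A}\cdot\frac{R(0)}A .
\end{equation}
The first inequality is $1-e^{-x}\le x$, and the last follows from Parseval's formula and $r_j\le\tg$. We also use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. At $A=2R(0)$ these facts give $A-B\le3\tg/4$, which proves the upper bound in (a).

We next prove (c) for a general kernel. We may assume $A>2\tg$, so that $\theta_0:=\pi\tg/A<\pi/2$. The identity
\[
R(\theta)=\sum_{l\ge0}p_l\frac{\sin((l+1/2)\theta)}{2\sin(\theta/2)}
\]
shows that $|\varphi(\theta)|\le\theta_0/(2|\theta|)\le1/2$ for $\theta_0\le|\theta|\le\pi$. For $0<|\theta|<\theta_0$, let $m=\lceil\theta_0/|\theta|\rceil$, so that $\theta_0\le m|\theta|\le2\theta_0$. Since $\varphi(0)<1$ and $1-\cos(mx)\le m^2(1-\cos x)$, we have
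\[
\tfrac12\le1-\varphi(m\theta)\le m^2(1-\varphi(\theta)),\qquad\text{so}\qquad1-\varphi(\theta)\ge\frac{\theta^2}{8\theta_0^2}.
\]
Together with $\varphi+\varphi^2\ge-1/4$ and Eq.~\eqref{eq:logbound}, this yields
\[
\Mc[-\log(1-\varphi)]\le\Mc[\varphi+\varphi^2]+\frac{\theta_0}\pi\Big(\frac14+\log8+2\Big)\le\frac{11\tg}{2A},
\]
and hence $2(A-B)\le11\tg$.

Finally, consider the generalized SGDM. If $\beta=0$, then $B=A-\tg/2$, and (b) and (c) are immediate. Let $\beta>0$. For $x\in(0,1)$, put
\[
\nu=\frac{x(1-\beta^2)}{1+\beta x},\qquad B_x=\frac{r_1(1+\beta x)^2}{2x(1-\beta^2)},\qquad A_x=B_x+\frac{\tg+r_1x}2 .
\]
The function
\[
B_x\Big|\frac{1-(\beta+\nu)e^{\ii\theta}}{1-\beta e^{\ii\theta}}\Big|^2=B_x\Big|1-\nu\sum_{j\ge1}\beta^{j-1}e^{\ii j\theta}\Big|^2
\]
has constant term $B_x(1+\nu^2/(1-\beta^2))=A_x-\tg/2$. Its $j$-th Fourier coefficient, for $j\ge1$, is $-B_x\nu\beta^{j-1}/(1+\beta x)=-r_j/2$. It therefore equals $A_x-R$. Since $0<\beta+\nu<1$ and $\Mc[\log|1-\zeta e^{\ii\theta}|]=0$ for $|\zeta|<1$, we get $A_x>R(0)$ and $B(A_x)=B_x$. Every $A>R(0)$ arises in this way, because $A_x\to\infty$ as $x\to0$ and $A_x\to R(0)$ as $x\to1$. This proves (c). Moreover,
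\[
\alpha(A_x-B_x)+\lambda B_x=\frac{\alpha\tg}2+\frac{r_1}{2(1-\beta^2)}\Big(2\beta\lambda+\frac\lambda x+\big((1-\beta^2)\alpha+\beta^2\lambda\big)x\Big).
\]
The right-hand side is smallest at $x^2=\lambda/((1-\beta^2)\alpha+\beta^2\lambda)\le1$. Substituting this value and $r_1=(1-\beta)\tg\tau$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $S$ and $S^{(i)}$. Scaling the kernel by a factor in $(0,1)$ scales $\Gamma$ by that factor and leaves $C_p$ unchanged. Both sides of Eq.~\eqref{eq:pair} are continuous in the factor. We may thus assume $\Gamma<1$, and fix $A>R(0)$ such that $B=B(A)$ satisfies
\begin{equation}\label{eq:AB}
\alpha(A-B)+\lambda B\le1 .
\end{equation}

Apply Lemma~\ref{lem:energy} to $\Delta_k=\bw_k-\bw_k^{(i)}$ and $\bd_k=\bg_k-\bg_k^{(i)}$. With $\psi$ from Lemma~\ref{lem:factor}, define the square-summable sequence
\[
X_k:=\Big(\frac{Y_k}{\sqrt{2\tg}},\ \bxi_{k,0},\ \bxi_{k,1},\dots\Big),\qquad\bxi_{k,j}:=\sum_{l<k}\psi_{k+j-l}\bd_l .
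\]
Then $X_1=0$ and $X_{k+1}=\mathsf TX_k+\mathsf J\bd_k$. Here $\mathsf T$ deletes the entry $\bxi_{k,0}$ and moves the later entries up, and $\mathsf J\bd=(-\sqrt{\tg/2}\,\bd,\psi_1\bd,\psi_2\bd,\dots)$. In particular,
\[
\|\mathsf TX\|\le\|X\|,\qquad\|\mathsf J\bd\|^2=(A-B)\|\bd\|^2 .
\]
Since $R=A-|\psi|^2$, Parseval's formula gives
\[
\Rc(\bd_1,\dots,\bd_k)=\sum_{l\le k}\big(A\|\bd_l\|^2-\|\bxi_{l,0}+\psi_0\bd_l\|^2\big)-\sum_{j\ge0}\|\bxi_{k+1,j}\|^2 .
\]
Insert this in Eq.~\eqref{eq:energy} and subtract the same identity for $k-1$. The result is algebraic, so it holds with any vector $\bd$ in place of $\bd_k$:
\begin{equation}\label{eq:step}
\|\mathsf TX_k+\mathsf J\bd\|^2-\|X_k\|^2=A\|\bd\|^2-\|\bxi_{k,0}+\psi_0\bd\|^2-\ip{\Delta_k}{\bd}.
\end{equation}

Let $\E_k$ denote expectation over $i_k$ given the earlier indices. Put $\bd_k^0=\mathbb I_{\{i_k\ne i\}}\bd_k$ and $\bar\bd_k=\E_k[\bd_k^0]$. Then $\bar\bd_k=\nabla F(\bw_k)-\nabla F(\bw_k^{(i)})$ for $F=\frac1n\sum_{j\ne i}\ell(\cdot;z_j)$. The convex function $F$ is $\lambda$-smooth, because
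\[
\tfrac\lambda2\|\cdot\|^2-F=\big(\tfrac\lambda2\|\cdot\|^2-L_S\big)+\tfrac1n\ell(\cdot;z_i)
\]
is convex. Co-coercivity therefore applies at two scales:
\[
\E_k\|\bd_k^0\|^2\le\alpha\ip{\Delta_k}{\bar\bd_k},\qquad\|\bar\bd_k\|^2\le\lambda\ip{\Delta_k}{\bar\bd_k}.
\]
The vector $\bxi_{k,0}$ does not depend on $i_k$, so
\[
\E_k\|\bxi_{k,0}+\psi_0\bd_k^0\|^2\ge B\big(\E_k\|\bd_k^0\|^2-\|\bar\bd_k\|^2\big).
\]
Combining these bounds with Eqs.~\eqref{eq:step} and \eqref{eq:AB}, we obtain
\begin{equation}\label{eq:nonexp}
\E_k\|\mathsf TX_k+\mathsf J\bd_k^0\|^2-\|X_k\|^2\le(A-B)\E_k\|\bd_k^0\|^2+B\|\bar\bd_k\|^2-\ip{\Delta_k}{\bar\bd_k}\le0 .
\end{equation}

It remains to account for the replaced example. With $\mathbf D_k=\nabla\ell(\bw_k;z_i)-\nabla\ell(\bw_k^{(i)};z_i')$,
\[
\|X_{k+1}\|^2=\|\mathsf TX_k+\mathsf J\bd_k^0\|^2+\mathbb I_{\{i_k=i\}}\big(2\ip{\mathsf TX_k}{\mathsf J\mathbf D_k}+\|\mathsf J\mathbf D_k\|^2\big).
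\]
Put $x_k^2=\E_I\|X_k\|^2$ and $\sigma_k^2=(A-B)\E_I\|\mathbf D_k\|^2$. Both $X_k$ and $\mathbf D_k$ are independent of $i_k$. Hence Eq.~\eqref{eq:nonexp} and Cauchy--Schwarz give
\[
x_{k+1}^2\le x_k^2+\frac{2x_k\sigma_k}n+\frac{\sigma_k^2}n .
\]
By induction on $k$, and then Cauchy--Schwarz, we have for all $k\le t$
\[
x_{k+1}\le\frac1n\sum_{l\le k}\sigma_l+\Big(\frac1n\sum_{l\le k}\sigma_l^2\Big)^{1/2}\le\Big(1+\sqrt{\frac tn}\Big)\Big(\frac1n\sum_{l\le t}\sigma_l^2\Big)^{1/2}.
\]
By Eq.~\eqref{eq:convex}, $\Delta_{t+1}$ is a convex combination of $Y_1,\dots,Y_{t+1}$ with deterministic weights. Thus $\E_I\|\Delta_{t+1}\|^2\le2\tg\max_{k\le t+1}x_k^2$, and Eq.~\eqref{eq:pair} follows from Lemma~\ref{lem:index}(c).

To get Eq.~\eqref{eq:upper}, integrate Eq.~\eqref{eq:pair} over $\Ec_\lambda$ and drop the indicator on the right. Self-bounding and exchangeability give
\[
\E\|\mathbf D_k\|^2\le4\alpha\E[\ell(\bw_k;z_i)+\ell(\bw_k^{(i)};z_i')]=8\alpha\E[L_S(\bw_k)].\qedhere
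\]
\end{proof}

\subsection{Proofs of Lower Bounds}\label{sec:proof-lower}
\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $z$ be uniform on $[2n^2]$, let $\bw_1=\mathbf 0$, and let $\ell(\bw;z)=\alpha\varphi(\ip{\bw}{\be_z})$, where $\be_z$ is the $z$-th coordinate vector. Here $\varphi(x)=3/2-x$ for $x\le1$ and $\varphi(x)=\frac12\max\{2-x,0\}^2$ for $x\ge1$. All coordinates of the iterates are nondecreasing, so $L_S(\bw_k)\le3\alpha/2$, with equality at $k=1$.

With probability at least $1/2$, the examples $z_1,\dots,z_n,z_i'$ are distinct. Condition on such a sample. Then $L_S$ is $(\alpha/n)$-smooth, and coordinate $z_i$ of $\bw_{t+1}^{(i)}$ is zero. Let $Z$ count the $k\le\lceil t/2\rceil$ with $i_k=i$, and put $\nu=\alpha\tg/2\le1$. For these $k$ we have $r_0-r_{t+1-k}\ge\tg/2$, since $r_j\le\tg\tau/j$ and $t\ge4\tau$. So coordinate $z_i$ of $\bw_{t+1}$ is at least $V:=\min\{1,\nu Z\}$. Now
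\[
\E_I[V]\ge1-\E_I[(1-\nu)^Z]\ge1-e^{-\nu t/(2n)}\ge\frac{\nu t}{4n}.
\]
As $V$ is either $0$ or at least $\nu$, we get
\[
\E_I[V^2]\ge\max\big\{\nu\E_I[V],(\E_I[V])^2\big\}\ge\frac{\nu^2t}{20n}\Big(1+\frac tn\Big).
\]
Hence $\epsilon_t^2(\lambda)\ge\frac{\alpha^2\tg^2t}{160n}(1+\frac tn)$, and the claim follows from $\sum_{k\le t}L_S(\bw_k)\le3\alpha t/2$.
\end{proof}

The proof of Theorem~\ref{thm:lower} needs three lemmas. The \emph{response} to a real sequence $(b_j)_{j\ge0}$ is the sequence given by $a_0=0$ and $a_{j+1}=a_j-\sum_{l\le j}p_{j-l}b_l$. It is the trajectory of the method when it receives the gradients $b_0,b_1,\dots$.

\begin{lemma}\label{lem:pattern}
If $\Gamma(\alpha,\lambda)>1$, there is a sequence $b$ supported on some $\{0,\dots,J\}$, with $\sum_{j\ge1}b_j^2=1$, whose response $a$ is absolutely summable and satisfies
\[
\sum_{j=1}^Ja_jb_j=\Rc(b)>\max\Big\{\frac{1+b_0^2}\alpha,\frac1\lambda\Big\}.
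\]
\end{lemma}
\begin{proof}
On real square-summable sequences $(b_j)_{j\ge0}$, consider the continuous quadratic forms
\[
\Phi_1(b)=\Rc(b)-\frac{\|b\|^2}\alpha,\qquad\Phi_2(b)=\Rc(b)-\frac{\|b\|^2-b_0^2}\lambda .
\]
Suppose that they are never both positive. By Dines' theorem \citep{dines}, the joint range of two real quadratic forms on $\mathbb R^m$ is a convex cone. This extends to our space, since any two vectors lie in a plane. Separating the range from the open positive quadrant gives $\omega\in[0,1]$ with $(1-\omega)\Phi_1+\omega\Phi_2\le0$. That is,
\[
\Mc\big[(A_0-R)|\hat b|^2\big]\ge\frac\omega\lambda b_0^2\quad\text{for all }b,\qquad A_0:=\frac{1-\omega}\alpha+\frac\omega\lambda .
\]
Testing with long constant blocks shows that $A_0\ge R(0)$. For $A>A_0$, test with $\hat b=1/\psi$ from Lemma~\ref{lem:factor}. This gives $1\ge\omega/(\lambda B(A))$, and so
\[
\Gamma\le\alpha A-(\alpha-\lambda)B(A)\le\alpha A-(\alpha-\lambda)\omega/\lambda .
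\]
The last expression tends to $1$ as $A\downarrow A_0$, a contradiction.

So $\Phi_1$ and $\Phi_2$ are both positive on a nonempty open set. Finitely supported sequences of sum zero are dense, since a sum can be cancelled by many small entries. Choose such a $b$ in the open set, and scale it so that $\sum_{j\ge1}b_j^2=1$. By Eq.~\eqref{eq:convex}, $a_j=\sum_{l\le J}r_{j-l}b_l$ for $j>J$, so $a$ is absolutely summable. Eq.~\eqref{eq:energy} gives $\sum_ja_jb_j=\Rc(b)$.
\end{proof}

\begin{lemma}\label{lem:memory}
There are arbitrarily small $\mu>0$ for which some absolutely summable sequence $h$ is the response to $(-1,\mu h_1,\mu h_2,\dots)$ and has pairwise distinct terms $h_0=0,h_1,h_2,\dots$.
\end{lemma}
\begin{proof}
The sequence is determined by $h_{j+1}=h_j+p_j-\mu\sum_{l=1}^jp_{j-l}h_l$. Since $p_0>0$, each $h_j$ with $j\ge1$ is a nonzero polynomial in $\mu$ of degree exactly $j-1$. The terms are therefore distinct for all but countably many $\mu$.

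Let $P(\zeta)=\sum_jp_j\zeta^j=\tg-(1-\zeta)\sum_{j\ge1}r_j\zeta^{j-1}$. The generating function of $h$ is $\zeta P/(1-\zeta+\mu\zeta P)$, and its denominator equals
\[
\big(1-(1-\mu\tg)\zeta\big)\Big(1-\mu\,\frac{1-\zeta}{1-(1-\mu\tg)\zeta}\sum_{j\ge1}r_j\zeta^j\Big).
\]
If $\mu\tg<1$, the coefficients of the fraction have $\ell^1$ norm $2$. If also $2\mu\tg\tau<1$, both factors have absolutely summable inverses, given by geometric series.
\end{proof}

The last lemma is a form of smooth convex interpolation \citep{taylor}.

\begin{lemma}\label{lem:interp}
Let $Q$ be positive definite, and let $(W_v,G_v,c_v)$ be finitely many triples with $c_v\ge0$. Put $P_v=W_v-Q^{-1}G_v$, and suppose that
\begin{equation}\label{eq:interp}
c_{v'}-c_v+\ip{G_v}{P_v-P_{v'}}\ge0\qquad\text{for all }v,v'.
\end{equation}
Then there is a nonnegative, convex, differentiable and $(\max_v\|G_v\|)$-Lipschitz function $f$ such that $\frac12\ip{\bw}{Q\bw}-f(\bw)$ is convex, $\nabla f(W_v)=G_v$, and $f(W_v)=c_v+\frac12\ip{G_v}{Q^{-1}G_v}$.
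\end{lemma}
\begin{proof}
Let $F(P)=\max\{0,\max_v(c_v+\ip{G_v}{P-P_v})\}$, and let
\[
f(\bw)=\min_P\big\{F(P)+\tfrac12\ip{\bw-P}{Q(\bw-P)}\big\}.
\]
This Moreau envelope is differentiable, and it inherits nonnegativity, convexity and the Lipschitz constant from $F$. The function $\frac12\ip\bw{Q\bw}-f(\bw)$ is a supremum of affine functions. By Eq.~\eqref{eq:interp}, $F(P_v)=c_v$ and $Q(W_v-P_v)=G_v\in\partial F(P_v)$. So $P_v$ is the minimizer at $\bw=W_v$, which gives the stated value and gradient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prescribe the iterates and gradients as functions of the sampled examples, and then show that convex losses realize them. The iterate has three blocks. The first remembers the recent examples. The second plays the pattern of Lemma~\ref{lem:pattern} along unit vectors that become nearly orthogonal when two different histories are followed by the same examples. The third records the history permanently.

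\medskip\noindent\textbf{Step 1: constants.}
Take $a,b,J$ from Lemma~\ref{lem:pattern}. Choose $\kappa,\mu_0>0$ such that
\[
\chi:=\Rc(b)-1/\kappa>0,\qquad\mu_0+\kappa(1+b_0^2)\le\alpha,\qquad\mu_0+\kappa<\lambda .
\]
Take $\mu\le\mu_0/2$ and $h$ from Lemma~\ref{lem:memory}. Choose $\varepsilon>0$ and $\rho\in(0,1)$ with
\begin{equation}\label{eq:rho}
\varepsilon^2=\mu_0\chi/4,\qquad2(1+b_0^2)\sqrt{1-\rho^2}\le\mu_0\chi/8 .
\end{equation}
Integers $K>J$ and $M\ge K$, and a number $\Lambda>0$, are chosen in this order in Step~3. All these constants depend only on $(p,\alpha,\lambda)$.

\medskip\noindent\textbf{Step 2: the prescribed trajectories.}
Let $z$ be uniform on $\mathcal Z=[N]$, where $N\ge n^2/\delta$. A \emph{word} is a possibly empty sequence of at most $n$ letters from $\mathcal Z$. It is \emph{good} if equal letters are always more than $M$ positions apart. For $1\le j\le|v|$, let $v[j]$ be the $j$-th letter of $v$ from the end, and let $v^j$ be the prefix ending at that letter. For $j>|v|$, let $v[j]$ be a blank symbol. Words $v,v'$ are \emph{$m$-matched} if $v[j]=v'[j]$ for all $j\le m$. Two distinct $m$-matched words both have length at least $m$.

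The first block has an orthonormal basis $(\be_z)$ indexed by letters, and the third has an orthonormal basis $(\be'_v)$ indexed by words. The second has an orthonormal basis $(\bff_{v,u})$ indexed by pairs of words. On the second block, define $U_z\bff_{v,u}=\bff_{v,uz}$ if $|u|<n$, and $U_z\bff_{v,u}=\mathbf 0$ otherwise. The maps $\Pi_z=U_zU_z^\top$ are projections onto mutually orthogonal subspaces. For good words $v$ and $vz$, define recursively
\[
\bq_v=\sum_{j=1}^{|v|}b_j\bphi_{v^j},\qquad\bphi_{vz}=U_z\Big(\rho\,\bq_v+\sqrt{1-\rho^2\|\bq_v\|^2}\;\bff_{v,\emptyset}\Big).
\]
By induction, $\bphi_v$ is a unit vector in the range of $\Pi_{v[1]}$, and it is a combination of basis vectors $\bff_{\cdot,u}$ with $1\le|u|\le|v|$. Indeed, the last $J$ letters of a good word are distinct, so the vectors that occur in $\bq_v$ are orthonormal. Thus $\|\bq_v\|\le1$, with equality if $|v|\ge J$. Also $\bq_v\perp\bff_{v,\emptyset}$, and $U_z$ is an isometry on their span when $|v|<n$.

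Let $\omega_m$ be the largest value of $|\ip{\bphi_v}{\bphi_{v'}}|$ over distinct $m$-matched good words, or $0$ if there are none. Suppose that $vz\ne v'z$ are good and $m$-matched, with $m>J$. Vectors $\bphi$ with different last letters are orthogonal, so
\[
\ip{\bphi_{vz}}{\bphi_{v'z}}=\rho^2\ip{\bq_v}{\bq_{v'}}=\rho^2\sum_{j=1}^Jb_j^2\ip{\bphi_{v^j}}{\bphi_{v'^j}}.
\]
The words $v^j$ and $v'^j$ are distinct and $(m-J)$-matched. Hence $\omega_m\le\rho^2\omega_{m-J}$, and
\begin{equation}\label{eq:decay}
\omega_m\le\rho^{2\lfloor(m-1)/J\rfloor}\qquad(m\ge1).
\end{equation}

For good words $v$ and $vz$, put
\begin{gather*}
\bx_v=\sum_{j=1}^{|v|}h_j\be_{v[j]},\qquad\bu_v=\sum_{j=1}^{|v|}a_j\bphi_{v^j},\qquad\bs_v=\sum_{j=1}^{|v|}(r_0-r_j)\be'_{v^j},\\
W_v=(\Lambda\bx_v,\ \bu_v,\ \varepsilon\bs_v),\qquad G_{v,z}=\big(\Lambda(\mu\bx_v-\be_z),\ \bq_v+b_0\bphi_{vz},\ -\varepsilon\be'_{vz}\big).
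\end{gather*}
The sequences $h$, $a$ and $(r_0-r_j)_j$ are the responses to $(-1,\mu h_1,\dots)$, $b$ and $(-1,0,\dots)$. Each new letter starts one copy of each of these three inputs, and Eq.~\eqref{eq:method} is linear and time-invariant. Superposition therefore gives the following fact.

\smallskip\noindent$(*)$ \emph{Suppose that $\bw_1=\mathbf 0$ and that $\nabla\ell(W_v;z)=G_{v,z}$ whenever $vz$ is good. If the word $v=(z_{i_1},\dots,z_{i_t})$ is good, then $\bw_{t+1}=W_v$.}

\medskip\noindent\textbf{Step 3: interpolation.}
Fix a letter $z$. Let $T_z=(I+\rho b_0U_z)(I-\Pi_z)$ on the second block and $T_z=0$ on the others, and put
\[
Q_z=\mu_0I+\kappa T_zT_z^\top,\qquad c_v=\frac{\Lambda^2}{2\mu}\Big(1-\frac\mu{\mu_0}\Big)\|\mu\bx_v-\be_z\|^2 .
\]
We verify Eq.~\eqref{eq:interp} for $Q_z$ and the triples $(W_v,G_{v,z},c_v)$ with $vz$ good. Let $v\ne v'$, and write $\bg_v=\bq_v+b_0\bphi_{vz}$. Since $\Pi_z\bq_v=\mathbf 0$, we have $\|\bg_v\|^2\le1+b_0^2$.

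The first block and $c_{v'}-c_v$ together contribute exactly $\frac{\mu\Lambda^2}2(1-\mu/\mu_0)\|\bx_v-\bx_{v'}\|^2$. The third block contributes $\varepsilon^2\ip{\be'_{vz}}{\bs_{v'}}-\varepsilon^2/\mu_0\ge-\chi/4$. It is thus enough to show that
\begin{equation}\label{eq:goal}
\frac{\mu\Lambda^2}4\|\bx_v-\bx_{v'}\|^2+H\ge\frac\chi4,\qquad H:=\ip{\bg_v}{\bu_v-\bu_{v'}}-\ip{\bg_v}{Q_z^{-1}(\bg_v-\bg_{v'})}.
\end{equation}

\emph{Case 1: $v$ and $v'$ are $K$-matched.} Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in $n$, $N$, $M\ge K$ and the words. Let $v''\in\{v,v'\}$. The letters $z,v[1],\dots,v[K]$ are distinct, so
\[
\Big|\ip{\bg_v}{\bu_{v''}}-\sum_{j=1}^Ja_jb_j\ip{\bphi_{v^j}}{\bphi_{v''^j}}\Big|\le\|\bg_v\|\sum_{l>K}|a_l|=o(1).
\]
The sum over $j$ equals $\Rc(b)$ if $v''=v$. It is $o(1)$ if $v''=v'$, by Eq.~\eqref{eq:decay}. Hence
\[
\ip{\bg_v}{\bu_v-\bu_{v'}}=\Rc(b)+o(1).
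\]
In the same way, $\|\bq_v\|=\|\bq_{v'}\|=1$ and $\ip{\bq_v}{\bq_{v'}}=o(1)$.

Next, $\Pi_z\bq_{v''}=\mathbf 0$ and $U_z^\top U_z\bq_{v''}=\bq_{v''}$. It follows that
\[
T_z\bq_{v''}=\bq_{v''}+\rho b_0U_z\bq_{v''},\qquad T_z^\top T_z\bq_{v''}=(1+\rho^2b_0^2)\bq_{v''}.
\]
So $T_z\bq_{v''}$ is an eigenvector of $Q_z$ with eigenvalue $\mu_0+\kappa(1+\rho^2b_0^2)$, and
\[
|\ip{T_z\bq_v}{Q_z^{-1}T_z\bq_{v''}}|\le|\ip{\bq_v}{\bq_{v''}}|/\kappa .
\]
We also have $\|\bg_{v''}-T_z\bq_{v''}\|=|b_0|\sqrt{1-\rho^2}$ and $\|Q_z^{-1}\|\le1/\mu_0$. By Eq.~\eqref{eq:rho},
\[
|\ip{\bg_v}{Q_z^{-1}\bg_{v''}}|\le|\ip{\bq_v}{\bq_{v''}}|/\kappa+\chi/8 .
\]
Altogether, $H\ge\Rc(b)-1/\kappa-\chi/4-o(1)=3\chi/4-o(1)$. Fix $K$ so large that $H\ge\chi/4$. Then Eq.~\eqref{eq:goal} holds in this case.

\emph{Case 2: $v$ and $v'$ are not $K$-matched.} The $h_l$ are distinct and converge to $h_0=0$. Therefore
\[
h_*:=\min_{1\le j\le K}\ \inf_{l\ge0,\,l\ne j}|h_j-h_l|>0 .
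\]
Fix $M\ge K$ with $\sum_{l>M}|h_l|\le h_*/4$. For some $j\le K$, one of the two words has a letter $z'$ in position $j$ from the end and the other does not. Both words are good. So, up to errors of at most $h_*/4$ each, the $z'$-coordinates of the two vectors $\bx_v,\bx_{v'}$ are $h_j$ and $h_l$ for some $l\in\{0,\dots,M\}\setminus\{j\}$. Hence $\|\bx_v-\bx_{v'}\|\ge h_*/2$. On the other hand,
\[
|H|\le H_0:=2\sqrt{1+b_0^2}\,\|a\|_1+2(1+b_0^2)/\mu_0 .
\]
Fix $\Lambda$ with $\mu\Lambda^2h_*^2/16\ge H_0+\chi/4$. Then Eq.~\eqref{eq:goal} holds in this case too.

Let $\ell(\cdot;z)$ be the function provided by Lemma~\ref{lem:interp}, and let $\bw_1=W_\emptyset=\mathbf 0$.

\medskip\noindent\textbf{Step 4: smoothness and training loss.}
The ranges of $I-\Pi_z$ and $U_z$ are orthogonal, so $\|T_z\|^2\le1+b_0^2$ and $Q_z\preceq\alpha I$. Each loss is thus $\alpha$-smooth, by Lemma~\ref{lem:basic}.

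Let $\mathcal D$ be the event that $z_1,\dots,z_n,z_i'$ are distinct. It has probability at least $1-n^2/N\ge1-\delta$. For $\bu$ in the second block, $\|T_z^\top\bu\|\le\|\bu\|+|b_0|\|\Pi_z\bu\|$. On $\mathcal D$ we also have $\sum_j\|\Pi_{z_j}\bu\|^2\le\|\bu\|^2$. Minkowski's inequality gives
\[
\frac1n\sum_{j=1}^nQ_{z_j}\preceq\Big(\mu_0+\kappa\big(1+|b_0|/\sqrt n\big)^2\Big)I\preceq\lambda I
\]
for all $n\ge n_0$, where we take $n_0\ge2M$ large enough. So $\mathcal D\subseteq\Ec_\lambda$.

Since $\|\bx_v\|\le\|h\|_1$, the norms $\|G_{v,z}\|$ and the values $\ell(\mathbf 0;z)$ are bounded by a constant $C_0$ depending only on $(p,\alpha,\lambda)$. In particular, the losses are $C_0$-Lipschitz. Apply convexity, and then Eq.~\eqref{eq:energy} with $\Delta_k=\bw_k$ and $\bd_k=\bg_k$:
\[
\sum_{k=1}^t\E[L_S(\bw_k)-L_S(\mathbf 0)]\le\sum_{k=1}^t\E\ip{\bw_k}{\bg_k}\le\E[\Rc(\bg_1,\dots,\bg_t)]\le R(0)C_0^2t .
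\]
This proves the bound on the training loss.

\medskip\noindent\textbf{Step 5: separation of the two runs.}
Condition on a sample in $\mathcal D$, and let $t\le n$. The words $v$ and $v'$ read by the two runs are good exactly when the index sequence $(i_1,\dots,i_t)$ is good. This has probability at least $(1-M/n)^n\ge e^{-2M}$.

Every good index sequence of a given length has the same number of good extensions. Conditioned on goodness, each index is therefore uniform among those not used in the previous $M$ steps. In particular, until $i$ has appeared, it is drawn with probability at least $1/n$ at each step. So it appears within the first $\lceil t/2\rceil$ steps with conditional probability at least $1-e^{-t/(2n)}\ge t/(4n)$.

In that event, at least $t/2$ prefixes of $v$ contain the letter $z_i$, and none of them is a prefix of $v'$. Since $r_0-r_j\ge p_0$ for $j\ge1$, fact $(*)$ gives
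\[
\|\bw_{t+1}-\bw_{t+1}^{(i)}\|^2\ge\varepsilon^2\|\bs_v-\bs_{v'}\|^2\ge\varepsilon^2p_0^2t/2 .
\]
As $\Pr(\mathcal D)\ge1/2$, we conclude that $\epsilon_t^2(\lambda)\ge e^{-2M}\varepsilon^2p_0^2t^2/(16n)$.
\end{proof}

\subsection{Proof of the Optimization Bounds}\label{sec:proof-opt}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\vartheta=\gamma\beta/(\gamma+\eta)\in[0,1)$. By Eq.~\eqref{eq:sgdm}, $\bv_1=\bw_1$ and
\begin{equation}\label{eq:v}
\bv_{k+1}=\bw_k+\gamma\beta\bfm_{k-1}=(1-\vartheta)\bw_k+\vartheta\bv_k .
\end{equation}
We use convexity of $L_S$ twice, together with $(\gamma+\eta)(1-\vartheta)=(1-\beta)\tg$:
\[
r_1\ip{\bfm_{k-1}}{\nabla L_S(\bw_k)}\le\frac{r_1}{\gamma+\eta}\big(L_S(\bv_k)-L_S(\bw_k)\big)\le\tau\big(L_S(\bv_k)-L_S(\bv_{k+1})\big).
\]
Eq.~\eqref{eq:convex} gives $\by_k=\bw_k-r_1\bfm_{k-1}$, so
\[
\frac{\|\by_{k+1}-\bw\|^2-\|\by_k-\bw\|^2}{2\tg}=\ip{\bw-\bw_k}{\bg_k}+r_1\ip{\bfm_{k-1}}{\bg_k}+\frac{\tg}2\|\bg_k\|^2 .
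\]
By convexity and self-bounding, the expectation of the right-hand side over $i_k$ is at most
\[
L_S(\bw)-(1-\alpha\tg)L_S(\bw_k)+\tau\big(L_S(\bv_k)-L_S(\bv_{k+1})\big).
\]
Summing over $k$ proves Eq.~\eqref{eq:opt}.

Now let $\alpha\tg\le1$ and take $\bw=\bw_1$. Then $\E_I\|\by_k-\bw_1\|^2\le2\tg(t+\tau)\ell_0$ for all $k\le t+1$ and every dataset. By Eq.~\eqref{eq:convex}, the same bound holds for $\bw_{t+1}$ and for $\bw_{t+1}^{(i)}$. Hence $\E_I\|\bw_{t+1}-\bw_{t+1}^{(i)}\|^2\le8\tg(t+\tau)\ell_0$. Using this on $\Ec_\lambda^c$ proves Eq.~\eqref{eq:bad}.
\end{proof}

\subsection{Proof of the Excess Population Risk Bound}
\begin{proof}[Proof of Theorem~\ref{thm:epr}]
Put $s=\alpha\tg t/n$, so that $\alpha\tg\le s\le1/2$, and let
\[
\Sigma:=\sum_{k=1}^t\E[L_S(\bw_k)]+\tau\E[L_S(\bv_{t+1})].
\]
Smoothness of $L$ gives $L(\bw_1)\le L^*+\lambda D^2/2$, and Lemma~\ref{lem:index}(a) gives $\lambda\tau\tg\le1$. Thus Eq.~\eqref{eq:opt} with $\bw=\bw^*$ yields
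\begin{equation}\label{eq:Sigma}
\Sigma\le(1+2s)\big((t+\tau)L^*+D^2/\tg\big).
\end{equation}
Recall that $C_p\le2$ and $t\ge\max\{n,\tau\}$. By Eqs.~\eqref{eq:upper} and \eqref{eq:bad}, each of $\bw_1,\dots,\bw_t$ is on-average $\epsilon$-model stable with
\[
\epsilon^2=\frac{64s^2}{\alpha t}\Sigma+16\tg t\delta\ell_0 .
\]
So is $\bv_{t+1}$, which by Eq.~\eqref{eq:v} is a convex combination of them with deterministic weights. Apply Lemma~\ref{lem:gen} to these $t+1$ outputs, and add the results with weights $1,\dots,1,\tau$:
\[
\sum_{k=1}^t\E[L(\bw_k)]+\tau\E[L(\bv_{t+1})]\le(1+s)\Sigma+\frac{2\alpha t}s\epsilon^2=(1+129s)\Sigma+32tn\delta\ell_0 .
\]
Insert Eq.~\eqref{eq:Sigma} and subtract $(t+\tau)L^*$ from both sides. Since $L(\bv_{t+1})\ge L^*$ and $L$ is convex,
\[
t\big(\E[L(\bar\bw_t)]-L^*\big)\lesssim stL^*+D^2/\tg+tn\delta\ell_0 .
\]
Dividing by $t$ finishes the proof.
\end{proof}

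\section{Conclusion}\label{sec:conclusion}
We have determined when a time-invariant momentum method with nonnegative weights is as stable as SGD on smooth convex losses. The answer is the single inequality $\Gamma(\alpha,\lambda)\le1$. Up to a factor of two it reads $\tg(\alpha+2\lambda\tau)\le1$, so the delay caused by momentum is charged only to the smoothness of the empirical risk. For SGDM, the larger stable region gives optimal risk bounds with fewer iterations.

Several questions remain. The construction in Theorem~\ref{thm:lower} has dimension at least exponential in $n$, and its constants are not explicit, so the threshold may be larger in fixed dimension. It shows a failure of model stability, which does not by itself imply a large generalization gap. Finally, our criterion does not cover time-varying parameters or sampling without replacement.

\begin{thebibliography}{99}
\small
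\bibitem{andreyev} A.~Andreyev, A.~Ananthkumar, M.~Walden, T.~Poggio, and P.~Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.
\bibitem{attia} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. In \emph{NeurIPS}, 2021.
\bibitem{bassily} R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{chen} Y.~Chen, C.~Jin, and B.~Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
\bibitem{dines} L.~L. Dines. On the mapping of quadratic forms. \emph{Bull. Amer. Math. Soc.}, 47, 1941.
\bibitem{everett} K.~Everett and E.~Paquette. Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961, 2026.
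\bibitem{fabiani} F.~Fabiani. Generalization as a robust performance property of learning-enabled dynamical systems. arXiv:2608.30431, 2026.
\bibitem{gannot} O.~Gannot. A frequency-domain analysis of inexact gradient methods. arXiv:1912.13494.
\bibitem{ghadimi} E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.
\bibitem{grenander} U.~Grenander and G.~Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{lwy} Y.~Lei, Z.~Wang, and X.~Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
\bibitem{leiying} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.
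\bibitem{lessard} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{lidaescu} D.~Li and D.~Daescu. A unified Lyapunov-IQC framework for uniform stability of smooth quadratic first-order accelerated optimizers. arXiv:2605.08488, 2026.
\bibitem{livni} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. In \emph{NeurIPS}, 2024.
\bibitem{lucas} J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse. Aggregated momentum: Stability through passive damping. In \emph{ICLR}, 2019.
\bibitem{megretski} A.~Megretski and S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control}, 3, 1993.
\bibitem{nesterov83} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.
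\bibitem{nesterovbook} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4, 1964.
\bibitem{ramezani} A.~Ramezani-Kebrya, K.~Antonakopoulos, V.~Cevher, A.~Khisti, and B.~Liang. On the generalization of stochastic gradient descent with momentum. \emph{JMLR}, 25, 2024.
\bibitem{sebbouh} O.~Sebbouh, R.~M. Gower, and A.~Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In \emph{COLT}, 2021.
\bibitem{srebro} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.
\bibitem{stich} S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: SGD with delayed gradients. \emph{JMLR}, 21, 2020.
\bibitem{taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
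\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{wangyurtsever} Z.~Wang and A.~Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.
\bibitem{yarotsky} D.~Yarotsky and M.~Velikanov. SGD with memory: Fundamental properties and stochastic acceleration. arXiv:2410.04228, 2024.
\end{thebibliography}
\end{document}
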